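# Four Ninths, Not One Half: The Exact Tolerance to Sign Reversals in One-Bit Zeroth-Order Federated Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-bit zeroth-order federated fine-tuning, each client reports the sign of a mini-batch directional derivative along a shared Gaussian direction. The analysis of *Sign-pAirZero* admits any bound $e_0\le 1/2$ on the probability that this sign is wrong. We take that probability over both the batch and the direction, and determine how large $e_0$ can be for Polyak–Łojasiewicz objectives with a quadratic upper bound of low effective rank. The answer is $4/9$. At $e_0=4/9$, no protocol based on signs or comparisons can guarantee progress, even with convex losses, unbiased batches and a noiseless channel. For every $e_0<4/9$, a new receiver for the same over-the-air uplink reaches relative error $\varepsilon$ with high probability in $\tilde O(\log(1/\varepsilon))$ rounds, independently of the model dimension. Its server computation is exponential in $\tilde O((4/9-e_0)^{-2})$. We also find the thresholds of the existing receivers with predetermined step sizes. Vote averaging tolerates exactly the values below $0.43928\ldots$, half the Goemans–Williamson constant. Noiseless majority voting among arbitrarily many identically distributed clients has threshold $1/4$. The main tool is a sharp geometric theorem: the points of a sphere whose mean angle to a given distribution is below $80^\circ$ lie in an open hemisphere.

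## I. Introduction

Zeroth-order (ZO) optimization allows a large language model to be fine-tuned with forward passes only [3]. When clients generate the perturbation from a common seed, each upload shrinks to one scalar, or even to its sign [2]. Cai et al. [1] combine this idea with over-the-air (OTA) computation. In their *Sign-pAirZero*, the wireless channel adds the clients' signs, and the channel noise provides differential privacy.

A sign carries no magnitude, so unbiased batch gradients do not by themselves guarantee descent. The analysis in [1] therefore uses the *sign-reversing probability*, the chance that a vote disagrees with the true directional derivative. It assumes a bound $e_0\le1/2$, and its experiments use $e_0=0.496$. This raises two questions.

- **The existing receivers:** For which $e_0$ do averaging and majority voting converge?
- **The information limit:** For which $e_0$ can any protocol converge from signs?

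For repeated votes on one binary question, both answers would be $e_0<1/2$. Here each direction poses a different question, and the errors can concentrate on the directions that matter most. The answers turn out to depend on the geometry of the sphere.

Our results hold under a Polyak–Łojasiewicz (PL) inequality and a global form of the effective-rank assumption. As in the analysis of [1], the convergence results treat finite differences as exact directional derivatives. The contributions are the following.

- **A Converse for All Protocols:** We construct three convex problems with $e_0=4/9$ that give identical answers to all sign and comparison queries. No model improves on the initial one for all three.
- **A Matching Receiver:** We prove a sharp hemisphere theorem for mean angles, valid in every dimension. It yields a receiver that converges for every $e_0<4/9$, with one vote per client per round and a round count independent of the dimension.
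- **Exact Thresholds for Existing Receivers:** Sign-pAirZero converges, without an error floor, when $e_0<e_{\rm GW}=0.43928\ldots$. At and above this value, no predetermined step sizes or power allocation can guarantee convergence. For noiseless majority voting with identically distributed clients, the threshold that holds for all client counts is $1/4$.

**Table I.** Thresholds and round counts. Here $\Delta$ is the distance from $e_0$ to the threshold, $r$ is the effective rank, $\kappa$ is the condition number, and $V-1$ bounds the receiver noise variance.

| Receiver | Threshold | Rounds below the threshold |
|---|---|---|
| Noiseless majority, identical clients | $1/4$ | $\tilde O(r\kappa\Delta^{-2}\log\frac1\varepsilon)$ |
| OTA averaging (Sign-pAirZero) | $0.43928\ldots$ | $\tilde O(Vr\kappa\Delta^{-2}\log\frac1\varepsilon)$ |
| OTA hull decoding (optimal threshold) | $4/9$ | $\tilde O(V(r+\Delta^{-2})\kappa\Delta^{-4}\log\frac1\varepsilon)$ |

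In particular, the bound $e_0=0.496$ cannot by itself support a convergence guarantee for any sign-based method. No redesign can raise the tolerance of Sign-pAirZero by more than $4/9-e_{\rm GW}\approx0.0052$, and this gain is achievable.

Section II discusses earlier work, and Section III gives the model. Section IV describes the new receiver. Section V analyzes the existing receivers and states the converse, which Section VI matches. Section VII concludes, and the Appendix contains the proofs.

## II. Related Works

### A. Sign-Based Federated Learning

SignSGD [4] transmits one sign per coordinate. Safaryan and Richtárik [5] analyze it when each coordinate is correct with probability above $1/2$. Majority voting is known to introduce bias; see [6] for a recent example.

The closest works are FeedSign [2] and Sign-pAirZero [1], which transmit one sign for the entire model. FeedSign bounds the reversal probability separately for every direction. Lemma 2 of [1] states the bound without conditioning on the direction. The proof of [1, Theorem 2] then multiplies the error-free descent by $1-2e$, where $e$ is the reversal probability of the aggregate. That step requires reversals to be uncorrelated with the size of the true directional derivative. We determine what remains true without this requirement.

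### B. Optimization from Comparisons

Suppose that every comparison is correct with probability at least a fixed constant above $1/2$. Then convergence is known for smooth convex problems [7]–[9], and for nonconvex problems at a rate governed by the intrinsic dimension [10]. Proposition 1 shows that such a uniform margin is very restrictive when the errors come from mini-batches.

For stochastic objectives, Saha et al. [8] and Chen et al. [11] show that comparisons may fail to identify the minimizer or the gradient direction. They rescale sample losses without changing their orderings, and our converse uses the same idea. The example in [11, Proposition 2.4] has reversal probability $1/2$. We obtain impossibility at $4/9$ and prove that no smaller value permits it.

### C. Mean Angles on the Sphere

The comparison between an angle and its cosine that defines $e_{\rm GW}$ is due to Goemans and Williamson [12]. Angles and moments of distributions on the sphere also appear in the aggregation of linear preferences [13], [14]. Bilyk et al. [15] study configurations that maximize mean geodesic distance.

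We are not aware of an earlier statement of our hemisphere theorem. Its proof starts from a tangent polynomial minorant, as in linear programming bounds for energy [16]. It then applies Hoeffding's projection [17] to a vector-valued kernel.

## III. System Model

### A. Learning Model

A server and $K$ clients minimize a differentiable function $F:\mathbb R^d\to\mathbb R$, where $d\ge2$. Write $G(w)=F(w)-F^*$ for the optimality gap. A bound $G_0\ge G(w^{(0)})$ is known.

In each round, client $k$ draws a batch $\mathcal B_k$, independently of the other clients and of the past. Let $u_k$ be the normalized gradient of the batch loss $F(\cdot\,;\mathcal B_k)$ at the current model. If that gradient vanishes, let $u_k$ be a uniformly random unit vector. Given the shared direction $z$, the client's vote is
$$s_k=\operatorname{sign}(u_k^\top z).$$
For a nonzero gradient, this is the sign of the two-point estimate in [1] as the perturbation scale tends to zero. In our three-batch counterexamples, the two signs agree at every perturbation scale.

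### B. Communication Model

After channel inversion, the OTA receiver of [1] observes
$$\hat p=\frac1K\sum_{k=1}^K s_k+\mathsf n_t,\qquad \mathsf n_t\sim\mathcal N(0,\sigma_t^2). \tag{1}$$
The independent noise $\mathsf n_t$ combines artificial and channel noise. In the notation of [1], $\sigma_t=m^{(t)}/(Kc^{(t)})$. We allow any predetermined noise schedule and put $V=1+\sup_t\sigma_t^2$.

The existing methods draw $z\sim\mathcal N(0,I_d)$ and update $w\leftarrow w-\eta_t y$ with predetermined step sizes $\eta_t\ge0$. They use
$$\textbf{Averaging: } y=\hat p\,z,\qquad\qquad \textbf{Majority: } y=\operatorname{sign}\Big(\sum_k s_k\Big)z. \tag{2}$$
Averaging is Sign-pAirZero. Majority, for which we take $K$ odd, is FeedSign and also the noise-free benchmark in [1].

### C. The Sign-Reversing Probability

For unit vectors, let $\rho(u,v)=\arccos(u^\top v)/\pi$ be the normalized angle. A standard Gaussian vector $z$ satisfies
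$$\mathbb P\big((u^\top z)(v^\top z)<0\big)=\rho(u,v),\qquad \mathbb E[\operatorname{sign}(u^\top z)z]=\sqrt{2/\pi}\;u. \tag{3}$$
The first identity also holds when $z$ is uniform on the sphere.

For a probability measure $\nu$ on the sphere, define
$$e_\nu(v)=\mathbb E_{u\sim\nu}\,\rho(u,v).$$
This function is $1$-Lipschitz for the metric $\rho$. Let $g=\nabla F(w)/\|\nabla F(w)\|$, and let $\nu$ be the average of the laws of $u_1,\dots,u_K$. By (3), $e_\nu(g)$ is the sign-reversing probability averaged over clients.

One could instead impose the same bound conditionally on each direction. The next observation explains why we do not.

**Proposition 1 (Per-Direction Bounds).** *If $\mathbb P(s_k\,g^\top z<0\mid z)\le e_0$ for every $z$, then $\mathbb P(u_k=g)\ge1-2e_0$.*

*Proof.* Take $z=sg+z_\perp$, with $z_\perp$ standard Gaussian in $g^\perp$, and let $s\downarrow0$. For a fixed $u_k\ne\pm g$, the reversal probability tends to $1/2$. For $u_k=-g$, it equals $1$. Dominated convergence gives $e_0\ge\frac12\mathbb P(u_k\ne g)$. ∎

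A uniform per-direction bound below $1/2$ thus requires batch gradients that are exactly parallel to the true gradient. It fails whenever the batch gradient has a density.

## IV. Hull Decoding: A Receiver with Optimal Tolerance

The new receiver first lists the gradient directions that are consistent with the votes. It then moves in a direction that descends for all of them.

### A. Voting in a Random Subspace

Let $e_0=4/9-\Delta$ with $\Delta>0$. For a sufficiently large absolute constant $C$, set
$$\delta=\frac{\Delta}{10},\qquad n=\Big\lceil \frac{C}{\delta^{2}}\ln\frac1\delta\Big\rceil,\qquad N=\Big\lceil \frac{CVn}{\delta^{2}}\ln\frac1\delta\Big\rceil. \tag{4}$$
Each model update uses $N$ rounds, whose directions lie in the span of $n$ Gaussian vectors. As in the Johnson–Lindenstrauss lemma, this reduction approximately preserves angles.

### B. Decoding and Model Updates

Fix a $\delta$-net $\mathcal M$ of $(\mathbb S^{n-1},\rho)$ with at most $(2/\delta)^n$ points. Such a net exists by the usual volume bound, since $\rho(u,v)\le\|u-v\|/2$.

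**Algorithm 1: One update of hull decoding**

1. From a shared seed, generate $Z\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1)$ entries, and independent uniform vectors $\xi_1,\dots,\xi_N\in\mathbb S^{n-1}$.
2. For $i=1,\dots,N$, the clients vote on $z_i=Z\xi_i$ with fresh batches. The server receives $\hat p_i$ by (1).
3. For each $v\in\mathcal M$, the server computes
$$\hat e(v)=\frac12-\frac1{2N}\sum_{i=1}^N\hat p_i\operatorname{sign}(\xi_i^\top v).$$
4. It forms $\mathcal C=\{v\in\mathcal M:\hat e(v)\le e_0+3\delta\}$ and finds the point $x$ of smallest norm in $\operatorname{conv}\mathcal C$.
5. It broadcasts $\hat x=x/\|x\|$. If $\mathcal C$ is empty or $x=0$, it broadcasts $\hat x=0$.
6. Each client updates $w\leftarrow w-\eta Z\hat x$.

The minimum-norm point is a standard common descent direction in multiobjective optimization [18]. The difficulty is to show that it is nonzero, which we do in Section VI.

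### C. Communication, Memory, and Privacy

**Remark 1 (Resource costs).** Each client sends one sign per round. The downlink carries $n\le N$ scalars per $N$ rounds. A client can regenerate $Z$ row by row, which takes $O(n)$ additional memory and $O(nd)$ arithmetic per round. The server uses $\exp(\tilde O(\Delta^{-2}))$ operations per round. This is independent of $d$, but impractical for small $\Delta$.

**Remark 2 (Privacy).** Replacing one client's data changes the noiseless average in (1) by at most $2/K$. By the Gaussian mechanism and adaptive composition [19], the received sequence is $\sum_t2/(K\sigma_t)^2$-zero-concentrated differentially private. The cost per round is the same as for Sign-pAirZero. For example, with $\sigma_t=1$, a total budget $R$ covers $T$ rounds when $K\ge\sqrt{2T/R}$.

## V. Convergence and Threshold Analysis

We use the following assumptions, with $L\ge M>0$, $r\ge1$ and $\kappa=L/M$.

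**Assumption 1 (PL inequality).** For all $w$, $\|\nabla F(w)\|^2\ge2MG(w)$.

**Assumption 2 (Effective rank).** For every $w$, there is a matrix $0\preceq H_w\preceq LI_d$ with $\operatorname{tr}H_w\le rL$ such that
$$F(w+v)\le F(w)+\nabla F(w)^\top v+\tfrac12v^\top H_wv\qquad\text{for all }v.$$

**Assumption 3 (Sign reversals).** For every client $k$ and every $w$ with $\nabla F(w)\ne0$,
$$\mathbb P_{\mathcal B_k,\;z\sim\mathcal N(0,I_d)}\big(s_k\,\nabla F(w)^\top z<0\big)\le e_0 .$$

Assumption 2 is a global version of the local effective-rank condition in [1], [3]. Every $L$-smooth function satisfies it with $r=d$. Our convergence proofs use Assumption 3 only through its average over clients.

The counterexamples have additional structure. Call an instance *regular* if it satisfies Assumptions 1–3 with $L=M=r=1$ and $G_0=G(w^{(0)})>0$, and has these properties:

- All clients share one distribution on three batches.
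- The batch losses are convex and have Lipschitz gradients.
- The mean batch loss is $F$, so the batch gradients are unbiased with finite variance.

We say that a rule in (2) *fails* on an instance if $\mathbb P(G(w^{(T)})\ge G_0)\ge c_0$, where $c_0>0$ does not depend on $T$, the step sizes or the noise schedule.

Throughout, $\varepsilon,\zeta\in(0,1/2)$. The notation $\tilde O$ hides powers of logarithms of $V$, $r$, $\kappa$, $1/\Delta$, $1/\zeta$ and $\log(1/\varepsilon)$. All three convergence results follow from one lemma, which combines geometric step decay [20] with an exponential drift argument [21].

**Lemma 1 (From Alignment to Convergence).** *Let Assumptions 1 and 2 hold, and let $\alpha,\beta>0$. Suppose that at each iterate $w$, conditionally on the past, the update vector $y$ satisfies*
$$\mathbb E[\nabla F(w)^\top y]\ge\alpha\|\nabla F(w)\|,\qquad \mathbb E\exp\big(\sqrt{y^\top H_wy}/\beta\big)\le2. \tag{5}$$
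*Put*
$$\omega=\min\Big\{1,\frac{\alpha\sqrt{2M}}{\beta}\Big\},\qquad S=\Big\lceil\log_4\frac1\varepsilon\Big\rceil,\qquad\Gamma=\ln\frac{257S}{\omega^2\zeta}.$$
*In stage $j=0,\dots,S-1$, make $\lceil128\Gamma/\omega^2\rceil$ updates with step size $\omega2^{-j}\sqrt{G_0}/(16\beta\Gamma)$. Then the last iterate has $G\le\varepsilon G_0$ with probability at least $1-\zeta$.*

*Proof.* See Appendix A. ∎

We first consider Sign-pAirZero. Define
$$e_{\rm GW}=\min_{0<\theta\le\pi}\frac{\theta}{\pi(1-\cos\theta)}=0.43928\ldots \tag{6}$$
The minimum is attained at $\theta^*\approx2.331$ [12].

**Theorem 1 (Threshold of Averaging).**

1. *Let Assumptions 1–3 hold with $e_0=e_{\rm GW}-\Delta$, where $\Delta>0$. With the step sizes of Lemma 1, averaging reaches $G\le\varepsilon G_0$ with probability at least $1-\zeta$ in $\tilde O(Vr\kappa\Delta^{-2}\log(1/\varepsilon))$ rounds.*
2. *For each $e_0\in[e_{\rm GW},1/2]$, there is a regular instance on which averaging fails for every $K$. On this instance,*
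$$\mathbb E\,G(w^{(T)})\ge G_0\Big(1+\sqrt{\tfrac2\pi}\Big(\frac{e_0}{e_{\rm GW}}-1\Big)\sum_{t=1}^T\eta_t\Big)^2 .$$

*Proof.* See Appendix C. ∎

Below $e_{\rm GW}$, the nonvanishing term in the bound of [1, Theorem 2] can therefore be removed. Above $e_{\rm GW}$, the expected gap can grow quadratically under every positive constant step size. Power control does not help, because it changes only the variance of the update.

A hard decision at the receiver lowers the tolerance considerably, even on a noiseless channel.

**Theorem 2 (Threshold of Majority Voting).**

1. *Let Assumptions 1–3 hold with $e_0=1/4-\Delta$, where $\Delta>0$, and let the clients have identical batch distributions. For every odd $K$, majority voting with the step sizes of Lemma 1 reaches $G\le\varepsilon G_0$ with probability at least $1-\zeta$ in $\tilde O(r\kappa\Delta^{-2}\log(1/\varepsilon))$ rounds.*
2. *For each $e_0>1/4$, there is a regular instance on which majority voting fails for all sufficiently large odd $K$.*

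*Proof.* See Appendix D. ∎

We now drop all restrictions on the receiver. A protocol is *ordinal* if it accesses batch losses only through signs of directional derivatives and signs of differences $F(w;\mathcal B)-F(w';\mathcal B)$. It may choose queries adaptively, reuse batches, observe every answer without noise, and use unlimited computation.

**Theorem 3 (Converse for All Ordinal Protocols).** *There are three regular instances with $e_0=4/9$ such that the output $\hat w$ of any ordinal protocol satisfies $\mathbb P(G(\hat w)\ge G_0)\ge1/3$ on at least one of them. This holds for any number of clients and queries.*

*Proof.* See Appendix E. ∎

**Remark 3 (Scope).** The hard objectives are squared hinge losses. Appendix E also gives a version with quadratic objectives for every $e_0>4/9$. Both versions have nonunique minimizers, and we claim no converse for strongly convex objectives. Our results concern what a bound on $e_0$ guarantees. They do not conflict with the experiments in [1], where the batch projections are also observed to be nearly symmetric.

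## VI. Closing the Gap via a Hemisphere Theorem

The interval $e_{\rm GW}\le e_0<4/9$ remains. In this interval, the mean normalized gradient can point uphill. We show that a common descent direction nevertheless exists for all gradients consistent with the votes.

The first step is a cubic lower bound on the angle that is exact at $0^\circ$ and $120^\circ$. Put
$$a=\frac1{12\pi},\qquad c=\frac4{27}-\frac{2}{3\sqrt3\,\pi}=0.02563\ldots,\qquad b=\frac49-c=0.41881\ldots$$
Since $(c/a)^2<0.935$ and $c/b<0.062$, these constants satisfy
$$a\sqrt{1-c/b}\ \ge\ c. \tag{7}$$

**Lemma 2 (Cubic Minorant).** *For all $x\in[-1,1]$,*
$$\frac{\arccos x}{\pi}\ \ge\ \frac49-bx-c(2x^2-1)+a(1-x)(1+2x)^2 .$$

*Proof.* See Appendix F. ∎

**Theorem 4 (Hemisphere Theorem).** *Let $\nu$ be a probability measure on $\mathbb S^{n-1}$, where $n\ge2$.*

1. *The set $\{g:e_\nu(g)<4/9\}$ lies in an open hemisphere.*
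2. *For $0<\Delta\le4/9$, every point in the convex hull of $\{g:e_\nu(g)\le4/9-\Delta\}$ has norm at least $\sin(\pi\Delta)$.*

*Proof.* See Appendix G. ∎

The constant $4/9$ is sharp in every dimension. If $\nu$ is uniform on three equally spaced points of a great circle, each point has $e_\nu=4/9$, and the three points sum to zero.

Theorem 4 supplies the alignment that Lemma 1 needs.

**Theorem 5 (Convergence of Hull Decoding).** *Let Assumptions 1–3 hold with $e_0=4/9-\Delta$, where $\Delta>0$. For every $K\ge1$, Algorithm 1 with the step sizes of Lemma 1 reaches $G\le\varepsilon G_0$ with probability at least $1-\zeta$ in*
$$\tilde O\Big(\frac{V\,(r+\Delta^{-2})\,\kappa}{\Delta^4}\log\frac1\varepsilon\Big)$$
*rounds. The clients' batch distributions need not be identical.*

*Proof.* See Appendix H. ∎

By Theorems 3 and 5, an ordinal protocol can guarantee arbitrary accuracy and confidence under Assumptions 1–3 if and only if $e_0<4/9$.

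## VII. Concluding Remarks

For PL objectives of low effective rank, we have determined how many sign reversals, averaged over batches and directions, one-bit ZO learning can tolerate. The limit is $4/9$, and a noisy OTA sum of single votes suffices below it. Sign-pAirZero comes within about $0.0052$ of this limit, whereas majority voting with many clients can fail just above $1/4$. We have not optimized the dependence of the round count on $\Delta$. It also remains open whether the optimal threshold can be reached on this uplink with computation polynomial in $1/\Delta$.

## Appendix

### A. Proof of Lemma 1

Consider an update in stage $j$. Put
$$D=\sqrt{G(w)},\qquad A=\nabla F(w)^\top y,\qquad B=\sqrt{y^\top H_wy/2}.$$
Assumption 2 gives $0\le G(w-sy)\le D^2-sA+s^2B^2$ for every real $s$. Hence $|A|\le2DB$. Define
$$X=\sqrt{D^2-\eta A+\eta^2B^2}-D .$$
The next value $D^+$ of $\sqrt G$ is at most $D+X$. The radicand lies between $(D-\eta B)^2$ and $(D+\eta B)^2$, so $|X|\le\eta B$. For $D>0$, concavity of the square root also gives $X\le(-\eta A+\eta^2B^2)/(2D)$.

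By (5) and Assumption 1,
$$\mathbb EA\ge\omega\beta D,\qquad\sum_{i\ge1}\frac{\mathbb E(B/\beta)^i}{i!}\le1,\qquad\mathbb EB^2\le2\beta^2 .$$
Let $\ell=2^{-j}\sqrt{G_0}$ and $\lambda=2\Gamma/\ell$, so that $\lambda\eta\beta=\omega/8$.

If $\lambda D\ge1/2$, then
$$\lambda\,\mathbb EX\le-\frac{\omega^2}{16}+\frac{\omega^2}{64\lambda D}\le-\frac{\omega^2}{32}.$$
Expanding the exponential gives
$$\mathbb Ee^{\lambda X}\le1+\lambda\,\mathbb EX+(\lambda\eta\beta)^2\le1-\omega^2/64 .$$
If $\lambda D<1/2$, then $\mathbb Ee^{\lambda D^+}\le e^{1/2}\,\mathbb Ee^{B/\beta}<4$. In both cases,
$$\mathbb Ee^{\lambda D^+}\le(1-\omega^2/64)\,e^{\lambda D}+4 .$$

Suppose that the stage starts with $D\le\ell$. Iterating this bound shows that, at its end,
$$\mathbb Ee^{\lambda D}\le e^{-2\Gamma}e^{2\Gamma}+256/\omega^2\le257/\omega^2 .$$
Markov's inequality gives $\mathbb P(D>\ell/2)\le257e^{-\Gamma}/\omega^2=\zeta/S$. A union bound over the stages completes the proof. ∎

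### B. A Family of Hard Instances

Fix $\theta\in(\pi/2,\pi)$ and positive probabilities $q_1,q_2,q_3$. In the first two coordinates, let
$$v_1=(1,0),\qquad v_2=(\cos\theta,\sin\theta),\qquad v_3=(\cos\theta,-\sin\theta).$$
The positive weights $(\lambda_1,\lambda_2,\lambda_3)=(-2\cos\theta,1,1)$ satisfy $\sum_j\lambda_jv_j=0$.

In instance $i\in\{1,2,3\}$, each client draws batch $j$ with probability $q_j$. The loss of this batch is
$$f_{ij}(w)=\frac1{q_j}\Big(\lambda_jv_j^\top w+\frac{\mathbf 1\{j=i\}}{2}\,(1+v_i^\top w)_+^2\Big). \tag{8}$$
These losses are convex with Lipschitz gradients, and their mean is
$$F_i(w)=\tfrac12(1+v_i^\top w)_+^2 .$$
We have $F_i^*=0$ and $\|\nabla F_i\|^2=2F_i$, and Assumption 2 holds with $H_w=v_iv_i^\top$. Start at $w^{(0)}=0$, so that $G_0=1/2$.

Each $f_{ij}$ is a function of $v_j^\top w$ with positive derivative. Its normalized gradient is therefore $v_j$, for all $i$ and $w$. Wherever $\nabla F_i\ne0$, the reversal probability equals
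$$\sum_jq_j\,\rho(v_j,v_i). \tag{9}$$
The instance is regular whenever (9) is at most $e_0$.

**Lemma 3.** *Run either rule in (2) on instance 1, and let $\gamma=-\mathbb E[v_1^\top y]$. If $\gamma\ge0$, then the rule fails, and $\mathbb EG(w^{(T)})\ge G_0(1+\gamma\sum_t\eta_t)^2$.*

*Proof.* The votes do not depend on $w$. Hence $v_1^\top w^{(T)}=\sum_t\eta_tX_t$, where the variables $X_t=-v_1^\top y_t$ are independent with mean $\gamma$. Jensen's inequality gives the bound on the expected gap.

We have $\operatorname{Var}X_t=\sigma_*^2+\sigma_t^2$, where $\sigma_*^2$ is the variance without receiver noise and $\sigma_t=0$ for majority. The noiseless variable is bounded in absolute value by $|v_1^\top z|$ and is not almost surely zero. It is therefore not constant, and $\sigma_*>0$.

The centered fourth moment of $X_t$ is $O((1+\sigma_t^2)^2)$. By independence, $W=\sum_t\eta_t(X_t-\gamma)$ thus satisfies $\mathbb EW^4\le C_1(\mathbb EW^2)^2$, where $C_1$ depends only on $\sigma_*$.

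Unless $W=0$ almost surely, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P(W\ge0)\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac1{4C_1}.$$
On the event $W\ge0$, we have $v_1^\top w^{(T)}\ge0$, and so $G(w^{(T)})\ge G_0$. ∎

### C. Proof of Theorem 1

*Part 1.* By (6), $1-u^\top g\le\rho(u,g)/e_{\rm GW}$. Together with (3), this gives
$$\mathbb E[g^\top y]=\sqrt{2/\pi}\;\mathbb E_\nu[u^\top g]\ge\sqrt{2/\pi}\,\big(1-e_0/e_{\rm GW}\big)\ge\Delta .$$

The variable $\|H_w^{1/2}z\|$ has mean at most $\sqrt{rL}$ and is $\sqrt L$-Lipschitz in $z$. By Gaussian concentration, its sub-Gaussian norm is $O(\sqrt{rL})$. The sub-Gaussian norm of $\hat p$ is $O(\sqrt V)$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms, with no independence required [22, Lemma 2.7.7].

Thus (5) holds with $\alpha=\Delta$ and $\beta=O(\sqrt{VrL})$, and Lemma 1 applies.

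*Part 2.* Use instance 1 with $\theta=\theta^*$ and $q_2=q_3=\pi e_0/(2\theta^*)<1/2$. Then (9) equals $e_0$. By (3),
$$\gamma=-\sqrt{\tfrac2\pi}\Big(1-\frac{\pi e_0}{\theta^*}(1-\cos\theta^*)\Big)=\sqrt{\tfrac2\pi}\Big(\frac{e_0}{e_{\rm GW}}-1\Big)\ge0 .$$
Lemma 3 gives both claims. ∎

### D. Proof of Theorem 2

*Part 1.* Let $h(z)=\mathbb E_\nu[\operatorname{sign}(u^\top z)]\operatorname{sign}(g^\top z)$. Let $\phi(h)$ be the expected majority of $K$ independent signs with mean $h$. Then $\phi$ is odd, $\phi(1)=1$, and $\phi'(h)$ is a positive multiple of $(1-h^2)^{(K-1)/2}$. In particular, $\phi$ is increasing, and it is concave on $[0,1]$.

Let $\tilde{\mathbb P}$ have density $\sqrt{\pi/2}\,|g^\top z|$ with respect to the law of $z$. Then
$$\mathbb E[g^\top y]=\sqrt{2/\pi}\;\tilde{\mathbb E}\,\phi(h).$$
By (3), the directions on which a fixed $u$ gives the wrong sign have $\tilde{\mathbb P}$-probability $(1-u^\top g)/2$. Moreover, $\min\{1/2,(1-\cos\theta)/2\}\le\theta/\pi$ on $[0,\pi]$, because $1-\cos\theta$ is convex on $[0,\pi/2]$. Every set $E$ of directions with $\tilde{\mathbb P}(E)=1/2$ therefore satisfies
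$$\tilde{\mathbb E}[h\mathbf 1_E]\ge\frac12-2\,\mathbb E_\nu\min\Big\{\frac12,\frac{1-u^\top g}2\Big\}\ge\frac12-2e_0=2\Delta. \tag{10}$$

Let $h_0$ be a median of $h$ under $\tilde{\mathbb P}$. Since $\tilde{\mathbb P}$ has no atoms, we can choose $E$ with $h\le h_0$ on $E$ and $h\ge h_0$ outside $E$. By (10), $h_0>0$. Put $\chi=\phi(h_0)/h_0$, which is at least $1$ by concavity. We claim that
$$\phi(h)\ge2\chi h-\phi(h_0)\qquad\text{for }h\le h_0 .$$
For $0\le h\le h_0$, this follows from $\phi(h)\ge\chi h$. For $h<0$, it follows from $\phi(|h|)\le\chi\max\{h_0,|h|\}$.

Using the claim on $E$ and monotonicity outside $E$, we obtain
$$\tilde{\mathbb E}\,\phi(h)\ge2\chi\,\tilde{\mathbb E}[h\mathbf 1_E]-\tfrac12\phi(h_0)+\tfrac12\phi(h_0)\ge4\Delta .$$
Since $y=\pm z$, condition (5) holds with $\alpha=\Delta$ and $\beta=O(\sqrt{rL})$. Lemma 1 applies.

*Part 2.* Use instance 1 with $\theta=\pi(1/2+s)$ and $(q_1,q_2,q_3)=(1/2-2s,\ 1/2+s,\ s)$. Then (9) equals $(1/2+2s)(1/2+s)$, which is at most $e_0$ for small $s>0$.

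As $K\to\infty$, more than half of the clients draw batch 2 with probability tending to one. This event is independent of $z$, and on it the majority is $\operatorname{sign}(v_2^\top z)$. Hence $\gamma\to-\sqrt{2/\pi}\cos\theta>0$, and Lemma 3 applies for large $K$. ∎

### E. Proof of Theorem 3

Take $\theta=2\pi/3$ and $q_1=q_2=q_3=1/3$ in (8). For each of the three instances, (9) equals
$$\tfrac13\big(0+\tfrac23+\tfrac23\big)=\tfrac49 .$$

On batch $j$, a comparison returns $\operatorname{sign}(v_j^\top(w-w'))$, and a directional query returns $\operatorname{sign}(v_j^\top z)$. Neither answer depends on $i$. The output $\hat w$ therefore has the same law on all three instances.

Since $v_1+v_2+v_3=0$, every $\hat w$ has an index $i$ with $v_i^\top\hat w\ge0$. For this index, $F_i(\hat w)\ge1/2=G_0$. The three failure probabilities thus sum to at least one. ∎

*Quadratic objectives.* With the same vectors, write $\ell_j=1+v_j^\top w$ and fix $s\in(0,1)$. For each $j$, use three batches:

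- the loss $\ell_j^2/2$, with probability $(1-s)/3$;
- the two losses $\chi_{ij}\ell_j^2\pm C_2(\ell_j+\ell_j^3)$, each with probability $s/6$.

Choose $\chi_{ij}$ so that $(1-s)/6+s\chi_{ij}/3=\mathbf 1\{i=j\}/2$. The mean loss is then $F_i=\ell_i^2/2$.

For $C_2>\max|\chi_{ij}|$, the last two losses have, respectively, positive and negative derivatives in $\ell_j$. All ordinal answers are again independent of $i$. The reversal probability is at most $\frac49(1-s)+\frac s2$, so the same argument applies for every $e_0>4/9$. In this version, some batch losses are nonconvex.

### F. Proof of Lemma 2

Let $f$ be the left side minus the right side:
$$f(x)=\frac{\arccos x}\pi-\frac49+bx+c(2x^2-1)-a(1+3x-4x^3).$$
The identities $b+c=4/9$ and $b-2c=2/(\sqrt3\pi)$ give
$$f(1)=f(-\tfrac12)=f'(-\tfrac12)=0 .$$
Since $24\pi a=2$,
$$\pi f''(x)=4\pi c+2x-\frac{x}{(1-x^2)^{3/2}} .$$

For $x=-s$ with $0\le s<1$, the bound $(1-s^2)^{-3/2}\ge1+\frac32s^2$ gives
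$$\pi f''(-s)\ge4\pi c-s+\tfrac32s^3\ge4\pi c-\frac{2\sqrt2}9>0.321-0.315>0 .$$

On $[0,1)$, the function $f''$ is concave, because $x(1-x^2)^{-3/2}$ has nonnegative Taylor coefficients. It is positive at $0$ and tends to $-\infty$ at $1$. Hence there is $x_0\in(0,1)$ such that $f$ is convex on $[-1,x_0]$ and concave on $[x_0,1]$.

The double zero at $-1/2$ gives $f\ge0$ on the first interval. The endpoint values $f(x_0)\ge0$ and $f(1)=0$ give $f\ge0$ on the second. ∎

### G. Proof of Theorem 4

*Part 1.* Let $U=\{g:e_\nu(g)<4/9\}$. It suffices to prove that $0\notin\operatorname{conv}U$. Separation then places $U$ in a closed hemisphere. Since $U$ is open in the sphere, it lies in the interior of that hemisphere.

Suppose instead that $0\in\operatorname{conv}U$. Then there is a random vector $g$, taking finitely many values in $U$, with $\mathbb Eg=0$. Let $u\sim\nu$ be independent of $g$. Define
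$$m=\mathbb Eu,\qquad P=2\,\mathbb E[uu^\top]-I,\qquad Q=2\,\mathbb E[gg^\top]-I,$$
$$\psi=m^\top g,\qquad\tau=g^\top Pg,\qquad Y=(1+2u^\top g)(u-g).$$
Note that $\mathbb E\psi=0$.

**Step 1: An upper bound on $\mathbb E\|Y\|^2$.** We have $\|Y\|^2=2(1-u^\top g)(1+2u^\top g)^2$. Apply Lemma 2 with $x=u^\top g$ and average over $u$. Since $e_\nu(g)<4/9$, every value of $g$ satisfies
$$b\psi+c\tau>\frac a2\,\mathbb E\big[\|Y\|^2\,\big|\,g\big]\ge0. \tag{11}$$
Averaging over $g$ gives
$$c\,\mathbb E\tau>\frac a2\,\mathbb E\|Y\|^2. \tag{12}$$
The remaining steps prove the opposite inequality.

**Step 2: The spectra of $P$ and $Q$.** Let $p$ and $q$ be their largest eigenvalues. By (12),
$$\mathbb E[g^\top Pg]=\mathbb E[u^\top Qu]=2\,\mathbb E(u^\top g)^2-1=\mathbb E\tau>0,$$
so $p,q>0$.

The matrix $(I+P)/2$ is positive semidefinite with trace one. Its largest eigenvalue is $(1+p)/2$, and the others sum to $(1-p)/2$. All other eigenvalues of $P$ therefore lie in $[-1,-p]$. The same reasoning applies to $Q$. Thus, for every vector $v$,
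$$\|Pv\|\ge p\|v\|,\qquad q\|v\|\le\|Qv\|\le\|v\|. \tag{13}$$

By von Neumann's trace inequality,
$$\mathbb E(u^\top g)^2=\tfrac14\operatorname{tr}\big((I+P)(I+Q)\big)\le\frac{(1+p)(1+q)+(1-p)(1-q)}4 .$$
Equivalently,
$$\mathbb E\tau\le pq. \tag{14}$$

**Step 3: Projecting $Y$.** Expanding $Y$ and using $\mathbb Eg=0$, we find
$$\mathbb E[Y\mid g]=Pg+m-2\psi g,\qquad\mathbb E[Y\mid u]=-Qu,\qquad\mathbb EY=-Qm .$$
By independence, functions of $g$ are orthogonal in $L^2$ to centered functions of $u$. Bessel's inequality gives
$$\mathbb E\|Y\|^2\ge\mathbb E\|Pg+m-2\psi g\|^2+\mathbb E\|Qu\|^2-\|Qm\|^2 .$$
The vector $m-2\psi g$ is a reflection of $m$, and so has norm $\|m\|$. Therefore
$$\|Pg+m-2\psi g\|^2=\|Pg\|^2+\|m\|^2+2m^\top Pg-4\psi\tau .$$
The term $m^\top Pg$ has mean zero, and $\|m\|^2\ge\|Qm\|^2$. With (13), this yields
$$\mathbb E\|Y\|^2\ge p^2+q^2-4\,\mathbb E[\psi\tau]. \tag{15}$$

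**Step 4: The cross term.** Since $\tau\le p$, the pointwise inequality (11) gives $(b\psi+c\tau)(p-\tau)\ge0$. Taking expectations and using $\mathbb E\psi=0$, we get
$$b\,\mathbb E[\psi\tau]\le c\,\mathbb E[\tau(p-\tau)]\le cp^2/4 .$$
Substitute this into (15). By the arithmetic–geometric mean inequality, (7) and (14),
$$\frac a2\,\mathbb E\|Y\|^2\ge\frac a2\Big(\big(1-\tfrac cb\big)p^2+q^2\Big)\ge a\sqrt{1-\tfrac cb}\;pq\ge c\,pq\ge c\,\mathbb E\tau .$$
This contradicts (12) and proves Part 1.

*Part 2.* Let $v=\sum_i\lambda_ig_i$ be a convex combination of points with $e_\nu(g_i)\le4/9-\Delta$. We may assume that $\|v\|<1$. Put $g_i'=(g_i-v)/\|g_i-v\|$. Then
$$\sum_i\lambda_i\|g_i-v\|\,g_i'=0,$$
so Part 1 gives an index $i$ with $e_\nu(g_i')\ge4/9$. Adding a vector of norm $s<1$ to a unit vector turns it by at most $\arcsin s$. The Lipschitz property of $e_\nu$ now gives
$$\Delta\le\rho(g_i,g_i')\le\frac{\arcsin\|v\|}{\pi}.\qquad∎$$

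### H. Proof of Theorem 5

We use two standard facts about matrices with independent standard Gaussian entries.

- Both singular values of an $n\times2$ matrix lie within $\sqrt2+s$ of $\sqrt n$, except with probability at most $2e^{-s^2/2}$ [23, Theorem II.13].
- For a fixed matrix $A$ and a Gaussian matrix $Z$ with $n$ columns, $\mathbb E\|AZ\|_{\rm op}\le\|A\|_F+\sqrt n\,\|A\|_{\rm op}$ [24, Proposition 10.1].

We verify (5) for $y=Z\hat x$. Its first condition is trivial when $\nabla F(w)=0$, so assume otherwise in Steps 1–3. Write $\tilde u=Z^\top u/\|Z^\top u\|$, and define $\tilde g$ in the same way. Given $Z$, let $\tilde\nu$ be the law of $\tilde u$ for $u\sim\nu$. These objects are almost surely well defined.

**Step 1: The projection nearly preserves the reversal bound.** Fix $u$, and let $E\in\mathbb R^{d\times2}$ have orthonormal columns spanning a plane that contains $u$ and $g$. For large $C$ in (4), both singular values of $Z^\top E/\sqrt n$ lie within $\delta/2$ of $1$, except with probability at most $\delta^3/4$.

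On this event, the polar decomposition writes $Z^\top E/\sqrt n=OJ$, where $O$ is an isometry and $\|J-I\|_{\rm op}\le\delta/2$. The map $J$ moves each direction by at most $\arcsin(\delta/2)/\pi\le\delta/4$ in the metric $\rho$. Hence
$$\rho(\tilde u,\tilde g)\le\rho(u,g)+\delta/2 .$$
By Fubini's theorem and Markov's inequality, the vectors $u$ that violate this bound have $\nu$-measure at most $\delta/2$, except with probability at most $\delta^2/2$ over $Z$. Outside that exceptional event,
$$e_{\tilde\nu}(\tilde g)\le e_0+\delta. \tag{16}$$

**Step 2: The estimates are accurate.** Condition on $Z$ and fix $v\in\mathcal M$. The variables $\hat p_i\operatorname{sign}(\xi_i^\top v)$ are independent, and by (3) they have mean $1-2e_{\tilde\nu}(v)$. Each is the sum of a variable in $[-1,1]$ and an independent centered Gaussian of variance at most $V-1$. Each is therefore sub-Gaussian about its mean with variance proxy $V$, so
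$$\mathbb P\big(|\hat e(v)-e_{\tilde\nu}(v)|>\delta\,\big|\,Z\big)\le2e^{-2N\delta^2/V}.$$
By (4) and a union bound, except with probability at most $\delta^2/2$,
$$|\hat e(v)-e_{\tilde\nu}(v)|\le\delta\qquad\text{for all }v\in\mathcal M. \tag{17}$$

**Step 3: The decoded direction is aligned.** Let $\mathcal E$ be the event that (16) and (17) both hold, so that $\mathbb P(\mathcal E^c)\le\delta^2$. Choose $v^*\in\mathcal M$ with $\rho(v^*,\tilde g)\le\delta$.

On $\mathcal E$, we have $\hat e(v^*)\le e_0+3\delta$, and hence $v^*\in\mathcal C$. Moreover, every $v\in\mathcal C$ satisfies
$$e_{\tilde\nu}(v)\le e_0+4\delta=4/9-6\delta .$$
Theorem 4 gives $\|x\|\ge\sin(6\pi\delta)$. Since $x$ has minimum norm in $\operatorname{conv}\mathcal C$, we also have $x^\top v^*\ge\|x\|^2$. Thus $\rho(\hat x,v^*)\le1/2-6\delta$, and so $\rho(\hat x,\tilde g)\le1/2-5\delta$. It follows that
$$\hat x^\top\tilde g\ge\sin(\pi\Delta/2)\ge\Delta\qquad\text{on }\mathcal E .$$

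Outside $\mathcal E$, we still have $\hat x^\top\tilde g\ge-1$. The vector $Z^\top g$ is standard Gaussian in $\mathbb R^n$. Hence $\mathbb E\|Z^\top g\|^2=n$ and $\mathbb E\|Z^\top g\|\ge\mathbb E\|Z^\top g\|_1/\sqrt n=\sqrt{2n/\pi}$. By the Cauchy–Schwarz inequality,
$$\mathbb E[g^\top y]\ge\mathbb E\big[\|Z^\top g\|(\Delta-2\cdot\mathbf 1_{\mathcal E^c})\big]\ge\Delta\sqrt{2n/\pi}-2\delta\sqrt n\ge\frac{\Delta\sqrt n}2 .$$

**Step 4: Curvature and round count.** Since $\|\hat x\|\le1$, we have $\sqrt{y^\top H_wy}\le\|H_w^{1/2}Z\|_{\rm op}$. The right side has mean at most $\sqrt{rL}+\sqrt{nL}$ and is $\sqrt L$-Lipschitz in $Z$. By Gaussian concentration, (5) holds with
$$\alpha=\Delta\sqrt n/2,\qquad\beta=O\big(\sqrt{(r+n)L}\big).$$
Lemma 1 then requires
$$\tilde O\Big(\frac{(r+n)\kappa}{n\Delta^2}\log\frac1\varepsilon\Big)$$
updates. Each uses $N=\tilde O(Vn\Delta^{-2})$ rounds, and $n=\tilde O(\Delta^{-2})$. Multiplying gives the stated bound. ∎
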